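# Generic normality of necessary conditions for control-affine problems with pathwise inequality constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Maximum principle; State constraints; Normality; Goh condition; Genericity

## Abstract

Normality of the state constrained maximum principle is usually derived from an inward pointing condition along the optimal trajectory. We show that for generic control-affine systems such a condition is unnecessary. Let the state be confined to a smooth domain, and let the system have $m\ge3$ unconstrained controls acting through independent vector fields. For an open dense set of such systems, in any state dimension, every local minimizer is normal, provided its endpoints are interior or satisfy a standard nondegeneracy condition. One set of systems serves for all $C^2$ Lagrangians that are strongly convex with quadratic growth in the control, all locally Lipschitz terminal costs and all closed targets. With several transversal constraints the same holds unless exactly $m-1$ or exactly $m$ of them stay active during a time interval. Both exceptions occur for open sets of systems. On compact domains we also obtain a Lipschitz estimate for the value between interior endpoints, and we give normality criteria for systems without drift.

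## 1. Introduction

This paper concerns normal forms of the necessary conditions of optimality for problems with pathwise inequality constraints. A minimizer is normal if it satisfies these conditions with the cost multiplier $\lambda$ equal to one. Without normality the conditions may say nothing about the cost, and the usual routes to regularity of controls and to sensitivity estimates are closed.

Fontes and Lopes [1], building on [2,3], proved normality for free endpoint problems in which some control pulls the state away from the boundary faster than the optimal control does. They pointed out the drawback that this hypothesis refers to the unknown minimizer. They also showed that the drawback disappears in the calculus of variations. There a smooth constraint $h\le0$ need only satisfy $\nabla h\neq0$, as in [2]; see [4] for a further extension. The reason is that the system $\dot x=u$ can move in every direction. It is natural to ask whether a similar conclusion is possible with fewer controls than states.

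For such systems the available criteria ask for inward pointing velocities [5,6] or inward pointing solutions of a linearized system [7]. Inward velocities may be missing for topological reasons, and terminal constraints call for additional controllability hypotheses along the minimizer. Lie brackets have been used in place of inward velocities to construct neighbouring feasible trajectories [8], but with a square root estimate, which does not give normality.

Much more is known when there is no state constraint. A minimizer that is not normal must satisfy the Goh condition [9,10]. Generic systems have no nontrivial trajectories of this kind, as shown by Agrachev and Gauthier [11] and by Chitour, Jean and Trélat [12,13]. For systems with drift two controls suffice [13].

We prove the corresponding theorem for state constraints. It concerns smooth control-affine systems with $m$ unconstrained controls, Lagrangians that are strongly convex with quadratic growth, and minimizers with nondegenerate endpoints. For an open dense set of systems, such a minimizer can fail to be normal only by sliding along a face of the constraint set of codimension $m-1$ or $m$. Neither exception can be removed. In particular, for one smooth constraint and $m\ge3$, the condition $\nabla h\ne0$ is again enough, however large the state dimension. The trajectory may visit boundary points at which no inward velocity exists, and nothing is assumed about the set of contact times or the order of the constraint.

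Section 2 fixes notation and Section 3 describes the problem. The main results are stated in Section 4, and Section 5 treats systems without drift. In Section 6 we compare with earlier results and state the examples that show sharpness. Sections 7–10 contain the proofs.

## 2. Preliminaries

Smooth means $C^\infty$. A smooth function of one variable is *flat* if it vanishes at $0$ together with all its derivatives. We write $a_\pm=\max\{\pm a,0\}$ and $[X,Y]=DY\,X-DX\,Y$. The letters $K$ and $c$ denote positive constants that may change from line to line.

The limiting normal cone and subdifferential are denoted by $N^L_C$ and $\partial^Lg$. Both have closed graphs. If a locally Lipschitz $g$ has a local minimum on a closed set $C$ at $z$, then $0\in\partial^Lg(z)+N^L_C(z)$; see [14].

Spaces of smooth maps carry the Whitney $C^\infty$ topology, in which they are Baire spaces [15]. Projections and closures of a semialgebraic set are semialgebraic and have no larger dimension [16].

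## 3. Context

Consider the problem

$$
(P)\quad\begin{cases}
\text{Minimize}& g(x(1))+\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}& \dot x=f(x,u):=f_0(x)+F(x)u\quad\text{a.e.},\qquad u\in L^2([0,1];\mathbb R^m),\\
& x(0)=x_0,\quad x(1)\in C,\\
& h_j(x(t))\le0\quad\text{for all }t\in[0,1],\ j=1,\dots,\ell .
\end{cases}
$$

Here $x\in\mathbb R^n$ and $F$ has columns $f_1,\dots,f_m$. Put $A=\{x:h_j(x)\le0\text{ for all }j\}$ and $I(x)=\{j:h_j(x)=0\}$. An admissible process $(\bar x,\bar u)$ is a *local minimizer* if, for some $\delta>0$, it is optimal among admissible processes with $\|x-\bar x\|_\infty\le\delta$. The following hypotheses are in force throughout.

**H1** The $f_i$ and $h_j$ are smooth. For each $x\in A$, the vectors $\nabla h_j(x)$, $j\in I(x)$, are linearly independent.

**H2** $L$ is of class $C^2$. For $x$ in any compact set there are $c,K>0$ such that
$$L_{uu}\ge c\,\mathrm{Id},\qquad |D_{(t,x)}^iD_u^jL|\le K(1+|u|)^{2-j}\quad(i+j\le2).$$

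**H3** $g$ is locally Lipschitz and $C$ is closed.

A *multiplier* for a process $(x,u)$ lying in $A$ consists of $\lambda\in\{0,1\}$, an absolutely continuous arc $p$ and finite nonnegative measures $\mu=(\mu_1,\dots,\mu_\ell)$ such that

$$-\dot p=f_x^Tq-\lambda L_x,\qquad F^Tq=\lambda L_u\quad\text{a.e.},\qquad \operatorname{supp}\mu_j\subset\{t:h_j(x(t))=0\}.\tag{1}$$

The data are evaluated along the process, and
$$q(t)=p(t)+\sum_j\int_{[0,t)}\nabla h_j(x(s))\,d\mu_j(s)\qquad(t<1).$$
For $t=1$ the integral is taken over $[0,1]$. Thus $q$ has bounded variation and is left continuous on $(0,1)$. By convexity, the second equation in (1) is equivalent to maximization of the Hamiltonian. An admissible process is *normal* if it has a multiplier with $\lambda=1$ and

$$-q(1)\in\partial^Lg(x(1))+N_C^L(x(1)).\tag{2}$$

We record two consequences of (1). First, for any smooth vector field $Y$,

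$$d\big(q\cdot Y(x)\big)=\big(q\cdot[f(\cdot,u(t)),Y]+\lambda L_x\cdot Y\big)\,dt+\sum_j(\nabla h_j\cdot Y)\,d\mu_j.\tag{3}$$

Second, if $\lambda=0$ and $q=0$ a.e., then $q=0$ on $(0,1)$ and $p$ is constant. By H1,

$$\mu\big((0,1)\big)=0,\qquad q(0)=-\sum_j\mu_j\{0\}\nabla h_j(x(0)),\qquad q(1)=\sum_j\mu_j\{1\}\nabla h_j(x(1)).\tag{4}$$

These are the familiar degenerate multipliers. To deal with them we use conditions at the two endpoints only, of the kind used by Arutyunov and Aseev [17]. Let $x_1=\bar x(1)$.

**CQ$_0$** There is $v\in\mathbb R^m$ with $\nabla h_j(x_0)\cdot f(x_0,v)<0$ for all $j\in I(x_0)$.

**CQ$_1$** One of the following holds:

- (a) $-\sum_{j\in I(x_1)}\nu_j\nabla h_j(x_1)\notin N_C^L(x_1)$ for every nonzero $\nu\ge0$;
- (b) $C\subset A$, and there is $v\in\mathbb R^m$ with $\nabla h_j(x_1)\cdot f(x_1,v)>0$ for all $j\in I(x_1)$.

Each condition is automatic when the corresponding endpoint is interior to $A$. Condition CQ$_1$ is also automatic when $C=\mathbb R^n$.

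## 4. Normality in optimal control problems

For $x\in A$, let $B(x)$ be the matrix with entries $\nabla h_j(x)\cdot f_i(x)$, where $j\in I(x)$ and $1\le i\le m$. Call $x$ *regular* if $B(x)$ has rank $|I(x)|$, and *characteristic* otherwise. Interior points are regular, with $\ker B(x)=\mathbb R^m$.

A *Goh multiplier* is a multiplier with $\lambda=0$ such that, for a.e. $t$ at which $x(t)$ is regular,

$$q(t)\cdot[F\xi,F\xi'](x(t))=0\qquad\text{for all }\xi,\xi'\in\ker B(x(t)).\tag{5}$$

We first give a criterion that applies to any system.

**CQ$_G$** Every Goh multiplier for $(\bar x,\bar u)$ with $-q(1)\in N_C^L(\bar x(1))$ has $q=0$ a.e.

**Theorem 4.1.** *Assume H1–H3. A local minimizer $(\bar x,\bar u)$ that satisfies CQ$_0$, CQ$_1$ and CQ$_G$ is normal. Moreover, $\bar u$ agrees a.e. with a continuous function of bounded variation.*

The main result says that generically CQ$_G$ need not be checked. Let $\mathcal F_m$ be the open set of smooth systems $(f_0,\dots,f_m)$ for which $f_1,\dots,f_m$ are linearly independent at each point of $A$.

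**Theorem 4.2.** *Fix $2\le m\le n$ and constraints $h$ as in H1. There is an open dense set $\mathcal O_m\subset\mathcal F_m$ with the following property. Take any system in $\mathcal O_m$, any $x_0$, and any $L,g,C$ satisfying H2–H3. Let $(\bar x,\bar u)$ be a local minimizer satisfying CQ$_0$ and CQ$_1$. Suppose that there is no interval of positive length on which $|I(\bar x(t))|$ is constantly $m-1$ or constantly $m$. Then $(\bar x,\bar u)$ is normal, and $\bar u$ agrees a.e. with a continuous function of bounded variation.*

**Corollary 4.3.** *Let $\ell=1$ and $m\ge3$, let the system belong to $\mathcal O_m$, and assume H1–H3. If $h(x_0)<0$, then every local minimizer of the free endpoint problem is normal. For any closed target, so is every local minimizer with $h(x_0)<0$ and $h(\bar x(1))<0$.*

The proof bounds the multipliers, and so also gives a sensitivity result. For $\epsilon\in\mathbb R^\ell$, let $V(\xi_0,\xi_1,\epsilon)$ be the infimum of $\int_0^1L\,dt$ over processes from $\xi_0$ to $\xi_1$ with $h_j(x(t))\le\epsilon_j$ for all $j$ and $t$.

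**Theorem 4.4.** *Assume H1–H2. Let $A$ be compact, with at most $m-2$ constraints active at each point, and let the system belong to $\mathcal O_m$. If $x_0,x_1$ are interior to $A$ and $V(x_0,x_1,0)<\infty$, then $V$ is finite and Lipschitz near $(x_0,x_1,0)$.*

**Remark 4.5.** Negative $\epsilon_j$ are allowed. Thus a transfer between interior points that is feasible at all remains feasible under slightly tighter constraints, and the extra cost is at most proportional to the tightening.

## 5. Normality in nonholonomic calculus of variations

When $f_0=0$, problem $(P)$ is a problem of the calculus of variations with velocities restricted to the range of $F$. Such systems are not generic in $\mathcal F_m$, so they need a separate statement.

The system is *fat* if the matrix $(q\cdot[f_i,f_j](x))_{i,j}$ is invertible whenever $q\ne0$ and $F(x)^Tq=0$. Contact systems are fat.

**Theorem 5.1.** *Assume H1–H3, with $f_0=0$, $\ell=1$ and $f_1,\dots,f_m$ independent on $A$. Let $(\bar x,\bar u)$ be a local minimizer with $h(x_0)<0$, and suppose that $C=\mathbb R^n$ or $h(\bar x(1))<0$. Then it is normal in each of the following cases.*

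- *(a) $m\ge4$, $\bar x$ is not constant, and $F$ belongs to a certain open dense set of such frames, which depends only on $h$.*
- *(b) $m\ge3$ and the system is fat.*
- *(c) The $f_i$ and $[f_i,f_j]$ span $\mathbb R^n$ everywhere, and there is a smooth field $Y$ with $[Y,f_i]\in\operatorname{range}F$ for all $i$ and $\nabla h\cdot Y>0$ on $\partial A$.*

**Remark 5.2.** By (b), contact systems in dimension at least five need no condition on the obstacle beyond $\nabla h\ne0$. For contact systems in dimension three, (c) says that $\partial A$ is convex in the sense of Giroux. This holds for a $C^\infty$ open dense set of closed oriented surfaces [18]. Proposition 6.2 shows that some condition is needed in that dimension.

## 6. Comparison with other results, and sharpness

The qualification CQ$_n$ of [1] cannot hold if the trajectory is at a characteristic point at the last time in the support of $\mu$. The inward pointing condition on $\partial A$ also fails robustly. For instance, let $A$ be a ball on which $f_0,\dots,f_m$ are independent. If every boundary point had an inward velocity, a partition of unity would give a nowhere vanishing field on $A$ pointing inward on $\partial A$, contrary to Brouwer's theorem. For $m\ge3$, Corollary 4.3 applies to an open dense subset of these systems.

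On the other hand, [1,6] allow control constraints and nonsmooth dynamics, which we do not. We also assert only that a normal multiplier exists; abnormal ones may exist as well. Second order conditions of Goh type for one control and one state constraint are developed in [19], for a different purpose.

Both exceptions in Theorem 4.2 are real.

**Proposition 6.1.** *Let $m\ge2$, $r\in\{m-1,m\}$ and $A=\mathbb R^{m+1-r}\times(-\infty,0]^r$. There is a nonempty open subset of $\mathcal F_m$ in which every system has the following property. Some fixed endpoint problem satisfying H1–H3 has a local minimizer that satisfies CQ$_0$ and CQ$_1$, has exactly $r$ active constraints at all times, and is not normal.*

In particular, for one constraint, generic normality of all minimizers satisfying CQ$_0$ and CQ$_1$ holds for $m\ge3$ and can fail for $m=2$. The endpoints in Proposition 6.1 lie on $\partial A$. We do not know whether the exceptions persist generically when both endpoints are interior.

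**Proposition 6.2.** *For the Heisenberg system in $\mathbb R^3$ there is a free endpoint problem satisfying H1–H3, with one constraint and an interior initial point, that has a local minimizer which is not normal.*

## 7. Proof of Theorem 4.1

We penalize the constraints and show that unbounded multipliers produce a Goh multiplier. Penalization as a route to second order conditions in abnormal problems is due to Arutyunov [20], and the index argument follows [10]. The difficulty here is that the Hessian of the penalty is unbounded. We therefore use variations that leave the penalty exactly unchanged on the interval where they act.

Let $x^*\in A$ be regular, and put $I=I(x^*)$, $r=|I|$, $d=m-r$ and $h_I=(h_j)_{j\in I}$. Relabel the controls so that $Dh_IF_*$ is invertible near $x^*$, where $F_*=(f_{d+1},\dots,f_m)$. Define the *reduced fields*

$$X_i=f_i-\Gamma\,Dh_If_i\quad(0\le i\le d),\qquad \Gamma=F_*(Dh_IF_*)^{-1}.\tag{6}$$

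If $r=0$, then $X_i=f_i$. The $X_i$ are tangent to the level sets of $h_I$, and

$$f(x,u)=X_0+\sum_{i=1}^dw_iX_i+\Gamma\eta,\qquad w=(u_1,\dots,u_d),\quad\eta=Dh_I\,f(x,u).\tag{7}$$

The map $u\mapsto(w,\eta)$ is affine and invertible, and depends smoothly on $x$. For $i\ge1$ we have $X_i=F\xi_i$, where the $\xi_i(x^*)$ form a basis of $\ker B(x^*)$. Hence, when $F^Tq=0$, condition (5) at $x^*$ is equivalent to $q\cdot[X_i,X_j](x^*)=0$ for $1\le i,j\le d$.

In the next lemma, $\tilde L$ is either $L$ or $L+|x-\bar x(t)|^2$, and $k$ runs through an unbounded set of positive integers. Given vectors $\epsilon^k\to0$, put
$$\Phi_k(x)=\frac k3\sum_j\big(h_j(x)-\epsilon_j^k\big)_+^3 .$$

**Lemma 7.1.** *Let $G_k\in C^2$, and let $u_k$ be a local minimizer in $L^2$, for a given initial state $x_k(0)$, of*
$$J_k(u)=\int_0^1\big(\tilde L(t,x,u)+\Phi_k(x)\big)dt+G_k(x(1)).$$
*Suppose that $u_k\to u$ weakly in $L^2$ and $x_k\to x$ uniformly, with $x$ lying in $A$. Define*
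$$\dot q_k=-f_x^Tq_k+\tilde L_x+\nabla\Phi_k(x_k),\qquad q_k(1)=-\nabla G_k(x_k(1)),\qquad d\mu_{k,j}=k\big(h_j(x_k)-\epsilon^k_j\big)_+^2dt,$$
*and $M_k=\|q_k\|_\infty+\|\mu_k\|$. If $M_k\to\infty$, then $(x,u)$ has a Goh multiplier with $|q(1)|+\|\mu\|>0$. Along a subsequence, $q_k/M_k\to q$ at $0$, at $1$ and outside a countable set.*

**Proof.** *Step 1: the limit multiplier.* The first variation gives $F^Tq_k=L_u$. By H2, the functions $q_k/M_k$ have uniformly bounded variation. Along a subsequence they converge pointwise, hence in $L^2$, and $\mu_k/M_k$ converges weakly$^*$ to some $\mu$.

Since $f_x(x_k,u_k)\to f_x(x,u)$ weakly in $L^2$, we can pass to the limit in the adjoint equation integrated over $[0,t]$, for $t=1$ and for every $t$ that is not an atom of $\mu$. Also $L_u/M_k\to0$ in $L^2$. For large $k$, the measure $\mu_{k,j}$ vanishes near any time at which $h_j(x(t))<0$. This gives (1) with $\lambda=0$.

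Gronwall's inequality yields $\|q_k\|_\infty\le K(1+|q_k(1)|+\|\mu_k\|)$. Hence $|q(1)|+\|\mu\|>0$.

*Step 2: an index bound.* Fix $b\in(0,1)$ such that $x(b)$ is regular, $F^Tq(b)=0$ and $q_k(b)/M_k\to q(b)$. Choose a neighbourhood $W$ of $x(b)$ on which (7) is valid and the $h_j$, $j\notin I$, are bounded above by a negative number. Choose $a<b$ with $x([a,b])\subset W$. On $[a,b]$ the transformed controls $(w_k,\eta_k)$ converge weakly to $(w,\eta)$.

Let $v\in L^\infty([a,b];\mathbb R^d)$. For small $s$, use the controls $(w_k+sv,\eta_k)$ on $[a,b]$ and the original control $u_k$ elsewhere. Call the resulting process $(x^s,u^s)$. Then $u^s\to u_k$ in $L^2$ as $s\to0$.

On $[a,b]$ we have $\frac d{dt}h_I(x^s)=\eta_k$, so $h_I(x^s)=h_I(x_k)$. For large $k$ it follows that $\Phi_k(x^s)=\Phi_k(x_k)$ there. Therefore
$$J_k(u^s)=\text{const}+\int_a^b\tilde L(t,x^s,u^s)\,dt+\Psi_k(x^s(b)).$$
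Here $\Psi_k$ is the cost on $[b,1]$, with control $u_k$, as a function of the state at time $b$. It is $C^2$, and $\nabla\Psi_k(x_k(b))=-q_k(b)$.

Let $y_k^v$ and $z_k^v$ be the first and second derivatives of $x^s$ at $s=0$. On $[a,b]$ they are bounded by $K\|v\|_\infty$ and $K\|v\|_\infty^2$, uniformly in $k$. The corresponding derivatives of $u^s$ obey the same bounds multiplied by $1+|u_k|$. By H2, the second derivative of the integral is at most $K\|v\|_\infty^2$. If $y_k^v(b)=0$, the Hessian of $\Psi_k$ does not contribute, and minimality gives

$$q_k(b)\cdot z_k^v(b)\le K\|v\|_\infty^2.\tag{8}$$

Put $G(t,\cdot)=X_0+\sum w_i(t)X_i+\Gamma\eta(t)$. The variational equations are affine in the controls. So $y_k^v,z_k^v$ converge uniformly on $[a,b]$ to the solutions, vanishing at $a$, of
$$\dot y=G_xy+\sum v_iX_i,\qquad\dot z=G_xz+G_{xx}(y,y)+2\sum v_i\,DX_i\,y .$$

The quadratic form $Q(v)=q(b)\cdot z(b)$ cannot be positive definite on a subspace of dimension $n+1$. Indeed, such a subspace contains unit vectors $v_k$ with $y_k^{v_k}(b)=0$. Dividing (8) by $M_k$ gives $Q(v)\le0$ at any limit point $v$ of the $v_k$.

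*Step 3: the Goh condition.* Let $-\dot\pi=G_x^T\pi$ and $\pi(b)=q(b)$. Then
$$Q(v)=\int_a^b\pi\cdot\Big(G_{xx}(y,y)+2\sum v_i\,DX_i\,y\Big)dt .$$
Fix $i\ne j$ and $\chi\in C_c^\infty(a,b)$. Take $v_i=\sqrt\omega\,\chi\cos\omega t$ and $v_j=\sqrt\omega\,\chi\sin\omega t$, with the other components zero. Integration by parts and the Riemann–Lebesgue lemma show that, as $\omega\to\infty$,
$$\sqrt\omega\,y-\chi\,(X_i\sin\omega t-X_j\cos\omega t)\to0\quad\text{uniformly}.$$
Consequently
$$Q(v)\to\int_a^b\chi^2\,\pi\cdot[X_i,X_j]\,dt .$$

Suppose that $q(b)\cdot[X_i,X_j](x(b))>0$. The limit is then positive definite on an $(n+1)$-dimensional space of functions $\chi$ supported near $b$. For large $\omega$ this contradicts Step 2. Exchanging $i$ and $j$ excludes the other sign, so (5) holds at $b$. ∎

**Proof of Theorem 4.1.** Take $\epsilon^k=0$ and $\tilde L=L+|x-\bar x(t)|^2$. Minimize
$$\int_0^1(\tilde L+\Phi_k)\,dt+g(z)+k^2|x(1)-z|^2$$
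over processes from $x_0$ with $\|x-\bar x\|_\infty\le\delta$, and over $z\in C$ with $|z-x_1|\le1$. By coercivity and convexity a minimizer $(x_k,u_k,z_k)$ exists. Comparison with $(\bar x,\bar u,x_1)$ bounds $\|u_k\|_2$, $\int\Phi_k(x_k)dt$ and $k|x_k(1)-z_k|$.

Any limit $(x,u)$, uniform in $x$ and weak in $u$, is admissible for $(P)$. Its cost plus $\int|x-\bar x|^2dt$ is at most the cost of $(\bar x,\bar u)$. Hence $x=\bar x$. Also $u=\bar u$, since otherwise $(u+\bar u)/2$ would generate $\bar x$ at a lower cost.

The same comparison gives $\limsup\int L(t,x_k,u_k)\,dt\le\int L(t,\bar x,\bar u)\,dt$. Together with
$$L(t,x_k,u_k)\ge L(t,x_k,\bar u)+L_u(t,x_k,\bar u)\cdot(u_k-\bar u)+\tfrac c2|u_k-\bar u|^2,$$
this shows that $u_k\to\bar u$ strongly in $L^2$.

For large $k$ the two localizing constraints are inactive. We are then in the setting of Lemma 7.1 with $G_k=k^2|\cdot-z_k|^2$. Minimality in $z$ gives

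$$-q_k(1)\in\partial^Lg(z_k)+N_C^L(z_k).\tag{9}$$

If $M_k$ has a bounded subsequence, we pass to the limit as in Step 1, without dividing by $M_k$. Strong convergence and H2 give convergence of $L_x$ in $L^1$ and of $L_u$ in $L^2$. We obtain (1) with $\lambda=1$, and (2).

Suppose instead that $M_k\to\infty$. Lemma 7.1 and (9) give a Goh multiplier with $-q(1)\in N_C^L(x_1)$. By CQ$_G$, $q=0$ a.e., so (4) holds. We exclude the two atoms by means of the Hamiltonian, as in [17].

The function $H(t,x,q)=\max_v\{q\cdot f(x,v)-L(t,x,v)\}$ is $C^1$. Put $E_k(t)=H(t,x_k,q_k)-\Phi_k(x_k)$. Its derivative
$$\dot E_k=-L_t+2(x_k-\bar x)\cdot\dot x_k$$
is bounded in $L^1$. Since $q_k/M_k\to0$ in $L^2$,
$$\int_0^1E_k\,dt=\int_0^1(q_k\cdot\dot x_k-L-\Phi_k)\,dt=o(M_k).$$
Thus $\|E_k\|_\infty=o(M_k)$.

As $\Phi_k(x_0)=0$, we get $q(0)\cdot f(x_0,v)\le0$ for every $v$. By (4) and CQ$_0$, $\mu\{0\}=0$. Under CQ$_1$(a), the inclusion $-q(1)\in N^L_C(x_1)$ gives $\mu\{1\}=0$. Under CQ$_1$(b) we have $z_k\in A$, so $\Phi_k(x_k(1))\le Kk^{-2}$. Hence $q(1)\cdot f(x_1,v)\le0$ for every $v$, and again $\mu\{1\}=0$. So $|q(1)|+\|\mu\|=0$, a contradiction. This proves normality.

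Finally, $u\mapsto L_u(t,x,u)$ has an inverse that is $C^1$ in all variables. By (1), $\bar u$ therefore has a representative of bounded variation. Let $\Delta$ denote the jump at some $t\in(0,1)$. For active $j$, the function $h_j\circ\bar x$ has a maximum at $t$, so $\nabla h_j\cdot F\Delta\bar u\le0$. Then
$$c|\Delta\bar u|^2\le\Delta L_u\cdot\Delta\bar u=\sum_j\mu_j\{t\}\,\nabla h_j\cdot F\Delta\bar u\le0 .$$
Thus $\bar u$ has no jumps. ∎

## 8. Proof of Theorem 4.2

A Goh multiplier along a face, or a motion inside the characteristic set, satisfies more equations than there are controls. To turn this into a codimension estimate we need to differentiate many times, although the control is only measurable. The first lemma makes this possible. It is in the spirit of Sussmann's replacement of measurable controls by regular ones in analytic systems [21].

**Lemma 8.1.** *Let $Z_0,\dots,Z_d$ be smooth fields on an open subset $U$ of a Euclidean space. Let $\mathcal R$ be the $\mathbb Q$-algebra generated by the coordinates, the components of the $Z_i$ and all their partial derivatives. Let $z$ be a continuous map from an open subset of $\mathbb R$ into $U$. The following holds for all $t$ outside a countable set.*

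*If $\dot z(t)$ exists and equals $\sum_{i=0}^da_iZ_i(z(t))$ with $a_0\ne0$, then there is a smooth local solution $(\tilde z,w)$ of*
$$\dot{\tilde z}=Z_0(\tilde z)+\sum_{i=1}^dw_iZ_i(\tilde z),\qquad\tilde z(0)=z(t),$$
*such that $\psi\circ\tilde z$ is flat for each $\psi\in\mathcal R$ with $\psi(z(t))=0$. Each component of $\dot{\tilde z}$ is either flat or nonzero at $0$.*

**Proof.** The algebra $\mathcal R$ is countable. Discard the isolated zeros of all the functions $\psi\circ z$, $\psi\in\mathcal R$; they form a countable set. For a remaining $t$, put $z_0=z(t)$ and $\mathfrak p=\{\psi\in\mathcal R:\psi(z_0)=0\}$. For $\psi\in\mathfrak p$, the derivative of $\psi\circ z$ vanishes at $t$. So the linear system
$$(Z_0\psi)(z_0)+\sum_{i=1}^dc_i\,(Z_i\psi)(z_0)=0\qquad(\psi\in\mathfrak p)$$
has the real solution $c_i=a_i/a_0$.

Its coefficients lie in the field of fractions of $\{\psi(z_0):\psi\in\mathcal R\}$. It therefore has a solution in that field, say $c_i=\alpha_i(z_0)/\alpha_0(z_0)$ with $\alpha_i\in\mathcal R$ and $\alpha_0(z_0)\ne0$.

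The derivation $Z=\sum_{i=0}^d\alpha_iZ_i$ maps $\mathfrak p$ into $\mathfrak p$. Hence $(Z^l\psi)(z_0)=0$ for all $l$ and all $\psi\in\mathfrak p$. Take for $\tilde z$ the integral curve of $Z/\alpha_0$ through $z_0$. The last assertion holds because the components of $Z$ belong to $\mathcal R$. ∎

Near a point of $A\cap\{h_I=0\}$, use coordinates $(y,\zeta)\in\mathbb R^e\times\mathbb R^r$ with $\zeta=h_I$, where $r=|I|$ and $e=n-r$. Split $f_i(y,0)=(a_i(y),b_i(y))$ accordingly, and put $B=(b_1,\dots,b_m)$. We consider germs at $y_0$ of these restricted maps, with $f_1,\dots,f_m$ independent, and single out two types.

**Type I.** Here $r\le m-2$ and some $r\times r$ minor of $B(y_0)$ is nonzero. Let $X(y,w)=X_0+\sum_{i=1}^dw_iX_i$ be the corresponding reduced system (6) on $\{\zeta=0\}$. We require a smooth solution of
$$\dot y=X(y,w),\qquad-\dot\pi=X_y^T\pi,\qquad y(0)=y_0,\quad\pi(0)\ne0,$$
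for which $\dot y$ is either flat or nonzero at $0$, and the following $d+1$ functions are flat:

$$\pi\cdot X_1(y),\ \dots,\ \pi\cdot X_d(y),\qquad\pi\cdot[X_1,X_2](y).\tag{10}$$

**Type II.** Here $r\ge1$. We require a smooth solution of $\dot y=a_0+\sum u_ia_i$ with $y(0)=y_0$, and a smooth $\nu(s)\in\mathbb R^r$ with one component identically $1$, for which the following $r+m$ functions are flat:

$$b_0(y)+B(y)u,\qquad\nu^TB(y).\tag{11}$$

**Lemma 8.2.** *Let $N=2n+1$. The $N$-jets of germs of type I or II lie in a closed semialgebraic set $S_r$ of codimension greater than $e$ in the space of $N$-jets at $y_0$.*

**Proof.** It suffices to find a semialgebraic set of codimension greater than $e$ in each of four cases, and to take the closure of the union.

For each choice of minor, formula (6) induces a rational submersion from jets of $f$ to jets of $(X_0,\dots,X_d)$. Indeed, $X_i$ is $a_i$ plus a term independent of $a_0,\dots,a_d$. For type I we may therefore count in the space of jets of the $X_i$. The fields $X_1,\dots,X_d$ are independent, and $d\ge2$.

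*Type I, $\dot y(0)\ne0$.* The Taylor coefficients of order less than $N$ of (10) define a map into $\mathbb R^{(d+1)N}$. It is polynomial in the $N$-jet of the system, in $\pi(0)$, and in the $dN$ coefficients of $w$ of order less than $N$. We show that its differential with respect to the system is onto whenever $\dot y(0)\neq0$, $\pi(0)\ne0$ and $X_1,X_2$ are independent.

Choose a smooth function $\tau$ with $\tau(y(s))=s$, and a constant vector $Y$ with $\pi(0)\cdot Y=1$. For an index $i\ge1$ and a smooth function $\phi$, consider the variation
$$\delta X_i=\phi Y,\qquad\delta X_0=-w_i(\tau)\,\phi Y.$$
It changes $X(\cdot,w(s))$ by $(w_i(s)-w_i(\tau))\phi Y$. This vanishes at $y(s)$, so the curve $y$ does not change. Its Jacobian at $y(s)$ is $-\dot w_i(s)\,\phi\,Y\,d\tau$.

Taking $\phi=\tau^l$ gives $\delta\pi=O(s^{l+1})$. Hence
$$\delta(\pi\cdot X_j)=\delta_{ij}s^l+O(s^{l+1}).$$
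These variations are triangular in $l$, so they map onto the first $dN$ coefficients.

One of $X_1(y_0),X_2(y_0)$ is not parallel to $\dot y(0)$, say the first. Choose $\psi$ vanishing on the curve $y$, with $(X_1\psi)(y_0)=1$. Take $i=2$ and $\phi=\tau^l\psi$. Now $y$, $\pi$ and the first $d$ functions in (10) do not change, while the last one changes by $s^l+O(s^{l+1})$. This proves surjectivity.

The zero set therefore has codimension $(d+1)N$. Its projection to the space of jets has codimension at least
$$(d+1)N-dN-e=N-e>e .$$

*Type I, $\dot y$ flat.* Then $X(y_0,w(0))=0$, and $w-w(0)$ is flat because $X_1,\dots,X_d$ are independent. With $T=X_y(y_0,w(0))^T$ we get $\pi^{(l)}(0)=(-T)^l\pi(0)$. These vectors span a $T$-invariant space $\Pi$ of some dimension $\rho\ge1$. By (10), $\Pi$ is orthogonal to $X_1(y_0),\dots,X_d(y_0)$ and to $[X_1,X_2](y_0)$.

For fixed $w(0)$ and $\Pi$, these requirements impose successively:

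- $\rho d$ independent conditions on $X_1(y_0),\dots,X_d(y_0)$;
- $e$ conditions on $X_0(y_0)$;
- $\rho$ conditions on $DX_2(y_0)$, since $X_1(y_0)\ne0$;
- $\rho(e-\rho)$ conditions on $DX_0(y_0)$.

The pair $(w(0),\Pi)$ depends on $d+\rho(e-\rho)$ parameters. So the codimension is at least $e+\rho d+\rho-d>e$.

*Type II, $\dot y(0)\ne0$.* Fix the $a_i$, $u$ and $\nu$, and hence the curve $y$. The $(r+m)N$ Taylor coefficients of order less than $N$ of (11) are linear in the jets of the $b_i$. This linear map is onto. To see this, first adjust $\nu^TB$ by adding polynomials in $\tau$ to the row of $B$ for which $\nu_j=1$. Then adjust $b_0+Bu$ through $b_0$.

The relevant coefficients of $u$ and $\nu$ provide $(m+r-1)N$ parameters. The codimension is thus at least $N>e$.

*Type II, $\dot y(0)=0$.* Then $\operatorname{rank}B(y_0)<r$, which is a condition of codimension $(m-r+1)_+$ on $F$. Also $f_0\in\operatorname{range}F$ at the point, which imposes $n-m$ conditions on $f_0$. The total is at least $n-r+1=e+1$. ∎

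**Definition of $\mathcal O_m$.** For each $I$, including the empty set, cover the closed set $A\cap\{h_I=0\}$ by a locally finite family of compact subsets, each contained in a product chart $(y,\zeta)$ as above. Let $\mathcal O_m$ consist of the systems in $\mathcal F_m$ whose restricted $N$-jets avoid $S_{|I|}$ at every point of each of these compact sets. This set is open, because the $S_r$ are closed and the families are locally finite.

For one compact set the condition is also dense, by the usual transversality argument. Add to the system a polynomial in $y$ of degree at most $N$, multiplied by a cutoff equal to one near that set. The polynomials for which the condition fails lie in a smooth image of a subset of $\mathbb R^e\times S_r$. By Lemma 8.2 they form a null set. The Baire property now shows that $\mathcal O_m$ is dense in $\mathcal F_m$.

For later use we allow a coefficient $u_0\in L^2$ in front of the drift. Goh multipliers for $\dot x=u_0f_0+Fu$ are defined by (1) and (5) as before.

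**Lemma 8.3.** *Let the system belong to $\mathcal O_m$, and let $x$ be a solution of $\dot x=u_0f_0+Fu$ lying in $A$. Every Goh multiplier satisfies $u_0(t)q(t)=0$ for a.e. $t$ with $|I(x(t))|\notin\{m-1,m\}$.*

**Proof.** Fix $I$ and one of the compact sets, with its chart. It suffices to consider the times at which $I(x(t))=I$, the point $x(t)$ lies in that compact set, and $u_0(t)\ne0$.

First consider the times at which $x(t)$ is characteristic. Apply Lemma 8.1 to $z=(y,\zeta)$ and the fields $Z_i(y,\zeta)=(a_i(y),b_i(y))$. For a.e. such time we obtain a smooth solution along which $\zeta$ is flat, and hence so is its derivative $b_0+Bu$. If $B$ has rank $\rho<r$ at the initial point, its minors of order $\rho+1$ are flat along this solution as well. Cramer's rule then provides $\nu$ as in (11). The germ is of type II, which is excluded. So these times form a null set.

Now consider the regular times. Then $r\le m$, and hence $r\le m-2$. Fix a nonvanishing minor. Work on the open set of times at which $x(t)$ is in the chart, $I(x(t))\subset I$, and this minor of $B(y(t))$ is nonzero.

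Put $\pi_l=q\cdot\partial/\partial y_l$. The fields $\partial/\partial y_l$ annihilate $h_I$. By (3), $\pi$ is therefore locally absolutely continuous, with $\dot\pi_l=-q\cdot\partial f/\partial y_l$ in these coordinates.

At a.e. time with $\zeta(t)=0$ we also have $\dot\zeta(t)=0$. At such a time, the difference between the fields
$$\sum_{i=0}^mu_i(t)f_i\qquad\text{and}\qquad\sum_{i=0}^du_i(t)X_i$$
is a combination of $f_1,\dots,f_m$ whose coefficients vanish at $x(t)$. Since $F^Tq=0$, its derivatives at $x(t)$ are annihilated by $q$. Thus $z=(y,\pi)$ satisfies
$$\dot z(t)=\sum_{i=0}^du_i(t)Z_i(z(t)),\qquad Z_i(y,\pi)=\big(X_i(y),-DX_i(y)^T\pi\big).$$

The functions (10) belong to $\mathcal R$, and they vanish at $z(t)$ by (1) and (5). If $\pi(t)\ne0$, Lemma 8.1 shows, outside a countable set of times, that the germ is of type I. This is excluded, so $\pi(t)=0$ a.e.

Then $q=\sum_{j\in I}\nu_j\nabla h_j$ for some $\nu$, and $\nu^TB=0$. Regularity gives $q=0$. ∎

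**Proof of Theorem 4.2.** In any open time interval, choose $t$ for which $|I(\bar x(t))|$ is least. Nearby active sets are contained in $I(\bar x(t))$, and hence equal to it. So the active set is locally constant on a dense open set of times. By hypothesis its cardinality there is neither $m-1$ nor $m$.

By Lemma 8.3 with $u_0=1$, any Goh multiplier has $q=0$ a.e. on this dense open set. Left continuity gives $q=0$ on $(0,1)$. Thus CQ$_G$ holds, and Theorem 4.1 applies. Corollary 4.3 is a special case. ∎

## 9. Proofs of Theorems 4.4 and 5.1

**Proof of Theorem 4.4.** For the unconstrained analogue of the link between Goh conditions and Lipschitz values, see [22, Chapter 12].

Take a ball containing $A$ in its interior. For small $\epsilon$, trajectories that start near $x_0$ and satisfy $h\le\epsilon$ cannot reach its boundary. We may therefore cut off the fields outside this ball, so that all trajectories under consideration stay in a fixed compact set.

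For $P=(\xi_0,\xi_1,\epsilon)$, let $V_k(P)$ be the minimum, over processes starting at $\xi_0$, of
$$\int_0^1\Big(L+\frac k3\sum_j(h_j(x)-\epsilon_j)_+^3\Big)dt+k|x(1)-\xi_1|^2 .$$
It is upper semicontinuous, as an infimum of continuous functions. By weak compactness it is also lower semicontinuous, and it increases to $V$ as $k\to\infty$. Put $P_0=(x_0,x_1,0)$ and fix $R>V(P_0)$.

We claim that there are $M$, $k_0$ and a ball $U$ about $P_0$ such that $M_k\le M$ for every minimizer with $k\ge k_0$, $P\in U$ and $V_k(P)<R$. Otherwise Lemma 7.1 gives a process in $A$ from $x_0$ to $x_1$, and a Goh multiplier with $|q(1)|+\|\mu\|>0$. By Lemma 8.3, $q=0$ a.e. Since the endpoints are interior, (4) then gives $\mu=0$ and $q(1)=0$. This contradiction proves the claim.

Freeze a minimizing control for $V_k(P)$. The cost becomes a $C^1$ function of the parameters that touches $V_k$ from above at $P$. Its gradient there is $(-q_k(0),\,q_k(1),\,-\mu_k([0,1]))$.

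So the continuous function $\min\{V_k,R\}$ has upper Dini derivatives at most $3M$ in all unit directions on $U$. It is therefore $3M$-Lipschitz on $U$, and so is its limit $\min\{V,R\}$. Since $V(P_0)<R$, the result follows. ∎

**Proof of Theorem 5.1.** Conditions CQ$_0$ and CQ$_1$ hold, so we verify CQ$_G$. Take a Goh multiplier with $-q(1)\in N_C^L(\bar x(1))$. We first show that, in cases (a) and (b),

$$|\bar u(t)|\,|q(t)|=0\quad\text{a.e.}\tag{12}$$

In case (a), take the set of frames that belong to $\mathcal O_{m-1}$ whichever of the $m$ fields is regarded as the drift. This set is open and dense. Our multiplier is a Goh multiplier for each of these $m$ systems. Indeed, a point that is regular for the smaller set of control fields is regular for the full set, and its kernel in (5) is smaller. Since $1\le(m-1)-2$, Lemma 8.3 gives $\bar u_iq=0$ a.e. for every $i$.

In case (b), the skew matrix $\Omega=(q\cdot[f_i,f_j])$ is invertible at a.e. time with $q\ne0$. At a.e. regular time it has an isotropic subspace of dimension at least $m-1>m/2$, by (5). So $q=0$ there. On the set of characteristic times we have $F^T\nabla h=0$, and (3) with $Y=f_j$ gives $\Omega\bar u=0$ a.e. This proves (12).

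Take $Y=\nabla h$ in cases (a) and (b), and the given field $Y$ in case (c). In all three cases the bracket term in (3) vanishes a.e., so

$$q(1)\cdot Y(\bar x(1))-q(0)\cdot Y(x_0)=\int_{[0,1]}\nabla h\cdot Y\,d\mu.\tag{13}$$

On the maximal initial interval where $h(\bar x)<0$, the arc $q$ solves a homogeneous linear equation. It is thus identically zero or nowhere zero there. In cases (b) and (c) it is zero, by (5). In case (a), if it were nowhere zero, (12) would make $\bar x$ constant on that interval. The interval would then be all of $[0,1]$, which is excluded. Hence $q(0)=0$.

The same argument gives $q(1)=0$ if $h(\bar x(1))<0$. If $C=\mathbb R^n$, then $q(1)=0$ by assumption. Now (13) gives $\mu=0$, and then $q\equiv0$. ∎

## 10. Proofs of Propositions 6.1 and 6.2

**Proof of Proposition 6.1.** Write $x=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$, and let $\iota=r-m+1\in\{0,1\}$. The constraints are $z_j\le0$, together with $y\le0$ if $\iota=1$. Consider any system sufficiently close to
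$$\dot s=1+\iota sy-y^2+\sum_jz_j,\qquad(\dot y,\dot z)=u .$$
We work near the segment $-1\le s\le2$ of the $s$-axis, where $f_0,\dots,f_m$ form a basis. Let $\theta$ be the one-form with $\theta(f_0)=1$ and $\theta(f_i)=0$ for $i\ge1$. Every trajectory satisfies $\theta(\dot x)=1$.

*Step 1: coordinates.* For the reference system, $d\theta(\partial_s,\partial_y)$ is a positive multiple of $\iota s-2y$. We apply the implicit function theorem to this function for the perturbed system.

If $\iota=0$, it vanishes in the plane $z=0$ along a curve close to the axis, and we change $y$ so that this curve is the axis. If $\iota=1$, it has a simple zero on the axis, which we take as the origin of $s$. In both cases we reparametrize $s$ so that $\theta(\partial_s)=1$ on the axis.

These changes are close to the identity and preserve the constraints. The curve $\bar x(t)=(t,0,0)$ is now a trajectory, and we prescribe its endpoints. The matrix $B$ has full rank along it, so CQ$_0$ and CQ$_1$(b) hold. Let $\beta(s)$ be the value of $d\theta(\partial_s,\partial_y)$ on the axis. If $\iota=0$ then $\beta\equiv0$. If $\iota=1$ then $\beta(0)=0$ and $\beta'>0$.

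Denote the coefficients of $\theta$ by $\theta^s,\theta^y,\theta^{z_j}$, and put
$$\varphi=s+\int_0^y\theta^y(s,y',0)\,dy'+\sum_jz_j\,\theta^{z_j}(s,y,0).$$
Then $\theta=d\varphi+P\,ds+\vartheta$, where $\vartheta$ involves only $dy$ and $dz$, with coefficients $O(|z|)$. On the axis, $P=0$ and $P_y=-\beta$. By closeness to the reference system, $P_{yy}>1$ and $P_{z_j}<-\frac12$ near the axis. So in $A$, near the axis,
$$P\ge cD-\beta_-|y|,\qquad|P|+|\vartheta|\le KD+\beta_-|y|,\qquad D:=y^2+\sum_j|z_j|+\beta_+|y| .$$

*Step 2: minimality.* Let $x$ be admissible and uniformly close to $\bar x$. Put $\rho=|\dot x-\dot{\bar x}|$ and $E=\int\rho^2dt$, and suppose first that $E\le1$. Since $\int\theta(\dot x)\,dt=1=\varphi(x(1))-\varphi(x(0))$, we have
$$\int_0^1\big(P\dot s+\vartheta(\dot x)\big)dt=0 .$$

Also $|x(t)-\bar x(t)|\le\sqrt{tE}$. Thus $s(t)<0$ is possible only for $t<E$, and then $|s|,|y|\le E$. It follows that $\int\beta_-|y|(1+\rho)\,dt\le KE^3$, and hence $c\int D\le K\int D\rho+KE^3$. By Young's inequality,
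$$\int_0^1D\,dt\le K\|D\|_\infty E+KE^3 .$$

Moreover $D(0)=0$ and $\|\dot D\|_2\le K\sqrt E$. Integrating the derivative of $D^{3/2}$ gives $\|D\|_\infty^3\le KE\int D\,dt$. Together these estimates give $\|D\|_\infty\le KE$, and then $\int y^2\le\int D\le KE^2$. So $\int|y|\,dt\le KE$. This last bound is trivial when $E>1$.

Take $g=0$ and $L=|f(x,u)-\partial_s|^2+\varepsilon y$ near the axis. Join it to $|u|^2$ elsewhere by a partition of unity in $x$, so that H2 holds. The cost of $x$ is $E+\varepsilon\int y\,dt$, which is nonnegative for small $\varepsilon>0$. Hence $\bar x$ is a local minimizer.

*Step 3: no normal multiplier exists.* Along $\bar x$ we have $L_u=0$. A normal multiplier would therefore have $q=\kappa\theta$ on $(0,1)$, with $\kappa$ bounded.

Apply (3) with $Y=\partial_y-(\theta^y/\theta^s)\partial_s$. Since $\theta(Y)\equiv0$ and $\theta(f(\cdot,u))\equiv1$, we have
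$$\theta([f,Y])=-d\theta(\partial_s,\partial_y)=-\beta$$
along $\bar x$. Thus
$$0=(\varepsilon-\kappa\beta)\,dt+d\mu_0\qquad\text{on }(0,1).$$
Here $\mu_0\ge0$ is the measure attached to the constraint $y\le0$, and $\mu_0=0$ if $\iota=0$. As $\beta(0)=0$, this is impossible near $t=0$. ∎

**Proof of Proposition 6.2.** The system is $\dot s=u_1$, $\dot y=u_2$, $\dot z=yu_1$. Let $\sigma(s)=1-s^2$, and let $\psi$ be smooth, zero on $[-1,1]$ and positive elsewhere. Take $g=0$, $x_0=(-2,0,0)$, $\bar u\equiv(4,0)$, and
$$h=-4\sigma'z-\sigma y-\psi(s),\qquad L=|u-\bar u|^2+\varepsilon\,\sigma_+^3z .$$
Then $\nabla h\ne0$, $h(x_0)<0$, and $\bar x(t)=(4t-2,0,0)$ is admissible with cost zero.

Let $x$ be admissible with $\|x-\bar x\|_\infty\le\frac12$, and put $E=\|u-\bar u\|_2^2$. If $E\le1$, then $|y|,|z|\le K\sqrt E$. The function $W=\sigma_+^4z$ vanishes at both endpoints, and $\dot W=-\sigma_+^3h\,u_1$. Since $(u_1)_-\le(u_1-4)^2/16$,
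$$|W|\le\int_0^1(\dot W)_-\,dt\le KE^{3/2}.$$
Hence $\sigma_+^3|z|\le(|W||z|)^{1/2}\le KE$. The bound $\sigma_+^3|z|\le KE$ is trivial if $E>1$. So $\bar x$ is a local minimizer for small $\varepsilon>0$.

A normal multiplier would have $q_2=0$. On $|s|<1$, the adjoint equations then give
$$\sigma\,d\mu=-q_3\,ds,\qquad dq_3=\tfrac\varepsilon4\sigma^3\,ds-4\sigma'\,d\mu .$$
The first equation shows that $q_3\le0$. The two together give $\frac d{ds}(q_3/\sigma^4)=\varepsilon/(4\sigma)$. So $q_3/\sigma^4\to+\infty$ as $s\uparrow1$, a contradiction. ∎
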